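# With Three Alternatives, Antiplurality Committees Eventually Outnumber Plurality Committees

Claude

*Autonomous unpublished manuscript*

**Abstract.** The number of structurally distinct weighted committee games measures how sensitive a voting rule is to voting weights. Enumerations by Kurz, Mayer, and Napel for three alternatives and three to five players put plurality rule ahead of antiplurality rule, by a widening margin. We prove that this order reverses as the number $n$ of players grows. For three alternatives we determine both numbers up to a factor $\exp(O(n^{0.41}))$. Antiplurality games outnumber plurality games by the factor $\exp(\sqrt{2n}/(3\pi)+O(n^{0.41}))$. For large $n$ and four or more alternatives, plurality games are exponentially more numerous.

**Keywords:** weighted voting · committee games · scoring rules · hyperplane arrangements · random matrices

## 1 Introduction

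Three partners with 7, 4, and 2 votes must choose one of three sites for a plant. If each names a favorite and the largest tally wins, the first partner is a dictator. She loses that position if her holding drops to 5 votes. Now suppose each partner votes *against* a site and the smallest tally wins. The same drop then has no effect: either some site escapes all negative votes, or the site opposed by the smallest partner is chosen. Is voting against alternatives generally less sensitive to weights than voting for them?

Kurz, Mayer, and Napel (2020) make such questions precise. They identify weight distributions that induce the same mapping from preferences to winners, and they count the resulting *weighted committee games*. Table 1 shows their numbers for three alternatives. Plurality leads, and its lead increases with the number of players. They state no conjecture on the matter, but the figures invite extrapolation.

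| Players | 3 | 4 | 5 | 6 |
|---|---|---|---|---|
| Antiplurality | 5 | 19 | 263 | ≥ 33,583 |
| Plurality | 6 | 34 | 852 | ≥ 147,984 |

*Table 1: Numbers of games with three alternatives. For six players, Kurz et al. expect only the first bound to be exact.*

This paper shows that the extrapolation fails. With three alternatives and $n\to\infty$ players, the number of games is

$$\frac{3^{n(n-1)}}{4^n\,(n!)^2}\,\exp\Big(\pm\frac{\sqrt{2n}}{6\pi}+O(n^{0.41})\Big),$$

where the *plus* sign belongs to *antiplurality* and the minus sign to plurality. For all sufficiently large $n$, antiplurality has more games than plurality if and only if there are exactly three alternatives. We do not determine the least $n$ at which the order changes.

Earlier counts of committee games concern few players. Mayer and Napel (2021) treat three players and a grid of scoring vectors $(1,s,0)$. Kurz (2026) classifies the three-player games for every $s\in[0,1]$ and reports computations for four players. We know of no earlier comparison of the two rules for large $n$.

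Asymptotic results exist for binary decisions. Zuev (1989) found the logarithmic growth of the number of threshold functions, using Odlyzko (1988). Kahn, Komlós, and Szemerédi (1995) reduced the uncertainty to a factor $e^{O(n)}$. Xie (2026) proves an asymptotic formula, announced earlier by Irmatov (2020). These works exploit that almost all tuples of hyperplanes of possible ties intersect generically.

With three alternatives, a tie matters only if it is a tie for first place. Only about a fraction $2^{-n}$ of the tuples is then relevant, so statements about almost all tuples do not suffice. Moreover, this fraction must be evaluated to within a factor $e^{o(\sqrt n)}$ to separate the two rules. We do so with a discrete version of the Kac–Rice method of counting zeros by integration.

## 2 Notation and definitions

### 2.1 Preliminaries

There are $n$ players with strict preferences over $m\ge2$ alternatives. Their weights form a vector $w\in\mathbb N_0^n\setminus\{0\}$. Under *plurality rule*, each player assigns her weight to her best alternative and the largest tally wins. Under *antiplurality rule*, she assigns it to her worst alternative and the smallest tally wins. Let $\mathrm{win}_w(\mathbf P)$ be the set of alternatives with a winning tally at profile $\mathbf P$. The *committee game* selects the lexicographically first of them.

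We write $\|\cdot\|$ for the Euclidean or operator norm and $|w|$ for the vector of absolute values. Throughout,

$$r=n-1,\qquad D=\{-1,0,1\}^n,\qquad \Phi_n=\frac{3^{nr}}{2^r\,r!\,n!}.$$

### 2.2 Equivalence of committees

Following Kurz et al. (2020), two games are *structurally equivalent* if they agree after relabeling players and alternatives. Let $\xi^A(n,m)$ and $\xi^P(n,m)$ count the equivalence classes under antiplurality and plurality. The two numbers coincide for $m=2$.

As Kurz et al. observe, tie breaking loses no information. An alternative lies in $\mathrm{win}_w(\mathbf P)$ exactly if some relabeling of the alternatives causes it to be selected. Since $\mathrm{win}_w$ treats alternatives symmetrically, two games are equivalent exactly if their correspondences $\mathrm{win}_w$ agree after a permutation of players.

A *type* is the set of all nonzero real $w\ge0$ that induce a given correspondence. Types are convex cones defined by rational conditions, so each contains integer vectors. Hence $\xi^A$ and $\xi^P$ count types up to permutations of players.

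## 3 Equivalence classes and decisive ties

### 3.1 Decisive ties

Let $m=3$ and encode the ballots by $d\in D$. Player $i$ names $a$, $b$, or $c$ if $d_i=1$, $-1$, or $0$, respectively. The tallies $t_a,t_b,t_c$ satisfy $t_a-t_b=\langle w,d\rangle$ and $t_c-\frac12(t_a+t_b)=X(w,d)$, where

$$X(w,d)=\sum_i|w_i|\,\big(1-\tfrac32d_i^2\big).$$

The absolute values will let us use signed vectors $w$ as well. Put $\sigma=+1$ for antiplurality and $\sigma=-1$ for plurality. We call $d$ *decisive at* $v\in\mathbb R^n\setminus\{0\}$ if

$$\langle v,d\rangle=0\quad\text{and}\quad \sigma X(v,d)\ge0. \tag{1}$$

For $v\ge0$ this says that $a$ and $b$ are both winners.

For antiplurality with $m\ge4$, let $d_i=0$ mean that player $i$ names neither $a$ nor $b$. If $a$ and $b$ both win, each receives at most a quarter of the total weight. In this case we therefore replace the inequality in (1) by $X(v,d)\ge\|v\|_1/4$.

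### 3.2 Illustration

Take $m=3$ and $v=(2,1,1)$. The ballots $(1,-1,-1)$ give tallies $2:2:0$, a tie that is decisive for plurality only. The ballots $(0,1,-1)$ give $1:1:2$, which is decisive for antiplurality only.

Moving to weights $(3,2,2)$ breaks the first tie and keeps the second. This changes the plurality game but not the antiplurality game. Moving to $(5,3,2)$ does the opposite.

### 3.3 Relation between classes and ties

A linearly independent tuple $(d_1,\dots,d_r)\in D^r$ is orthogonal to a unit vector $v$, its *kernel vector*, which is unique up to sign. Call the tuple *decisive* if it is independent and every $d_j$ is decisive at $v$. For $m=3$, call it *$(K,Q)$-regular* if in addition:

1. $v$ has no zero coordinate, and $\sigma X(v,d_j)>0$ for all $j$;
2. the span of $d_1,\dots,d_{r-K}$ meets $D$ only in $0,\pm d_1,\dots,\pm d_{r-K}$;
3. the span of $d_1,\dots,d_r$ contains at most $Q$ elements of $D$.

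The probabilities below refer to a uniformly random tuple. All proofs are in the Appendix.

**Proposition 1.** *For either rule with $m=3$, and for antiplurality uniformly in $m\ge4$,*
$$\xi(n,m)\le\Phi_n\big(\Pr(\text{decisive})+O(n^33^{-n})\big).$$

**Proposition 2.** *For either rule, $0\le K<r$, and $Q\ge1$,*
$$\xi(n,3)\ge\Phi_n\,(2Q)^{-K}\Pr\big((K,Q)\text{-regular}\big).$$

## 4 Number and geometry of plurality and antiplurality games

### 4.1 Number of games

Our main result evaluates these bounds.

**Proposition 3.** *As $n\to\infty$,*
$$\xi^A(n,3)=\frac{3^{n(n-1)}}{4^n(n!)^2}\exp\Big(\frac{\sqrt{2n}}{6\pi}+O(n^{0.41})\Big),\qquad
\xi^P(n,3)=\frac{3^{n(n-1)}}{4^n(n!)^2}\exp\Big(-\frac{\sqrt{2n}}{6\pi}+O(n^{0.41})\Big).$$

Thus $\xi^A(n,3)/\xi^P(n,3)$ grows faster than every power of $n$. One more alternative restores the lead of plurality.

**Proposition 4.** *There is $n_0$ such that $\xi^A(n,m)\le0.9^n\,\xi^P(n,m)$ for all $n\ge n_0$ and $m\ge4$. Moreover, $n_0$ can be chosen so that, for all $n\ge n_0$ and $m\ge2$,*
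$$\xi^A(n,m)>\xi^P(n,m)\iff m=3.$$

### 4.2 Geometry of the reversal

We explain informally where the constant comes from. The number of types near a unit weight vector $w$ depends on how many decisive hyperplanes pass nearby and how often they cross. Three tallies define a point in the plane. In the Gaussian approximation its distribution is centrally symmetric, so the two rules look alike. Two corrections break this symmetry.

First, tallies are positively skewed, so ties for the smallest tally are more frequent than ties for the largest. This multiplies the density of decisive hyperplanes by about $1+\sigma\|w\|_3^3/(3\sqrt\pi)$.

Second, a tie for the smallest tally involves fewer players. Its vector $d$ is shorter, so the relevant determinants are smaller and crossings are rarer. This contributes about $1-\sigma\|w\|_1/(2n\sqrt\pi)$ per hyperplane.

For $n-1$ hyperplanes the two effects compound to about $e^{\sigma h(w)}$, where

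$$h(w)=\frac1{\sqrt\pi}\Big(\frac n3\|w\|_3^3-\frac12\|w\|_1\Big). \tag{2}$$

At equal weights $h$ is negative, which favors plurality. On most of the unit sphere, however, $\|w\|_1\approx\sqrt{2n/\pi}$ and $n\|w\|_3^3\approx2\sqrt{2n/\pi}$. There $h(w)\approx\sqrt{2n}/(6\pi)$, which favors antiplurality.

## 5 Concluding remarks

Rankings of voting rules by their numbers of weighted games can depend on the number of players. With three alternatives, plurality leads in Table 1 and trails in all sufficiently large committees.

The leading term of the logarithm of the ratio is only about $0.15\sqrt n$, so the change may occur well beyond the reach of enumeration. Locating it is an open problem. It would also be interesting to know whether the order of the two rules changes only once, and how the scoring rules $(1,s,0)$ and $(1,1-s,0)$ compare for $0<s<1/2$.

## Appendix: Proofs

### A.1 Proofs of Propositions 1 and 2

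Let $\mathcal H$ be a finite set of hyperplanes through a point $v$ of an $r$-dimensional affine space, and let $\ell$ be a generic linear form. Call a face of $\mathcal H$ *rising* if $v$ is the unique minimizer of $\ell$ on its closure. There are no rising faces unless $\mathcal H$ has rank $r$. In that case we use the following known count (Greene and Zaslavsky 1983, §3; Björner 1992):

> The number of rising faces spanning a given intersection $Y$ equals the absolute Möbius number of the matroid obtained by contracting the hyperplanes that contain $Y$. For any ordering of that matroid, this is its number of bases containing no broken circuit.

A *circuit* is a minimal dependent set, and a *broken circuit* is a circuit with its least element removed.

**Proof of Proposition 1.** Put nonzero $w,w'\in\mathbb R^n$ in the same *cell* if they have the same sign vector and $|w|,|w'|$ have the same type. Cells are convex. They are unions of faces of the arrangement of the $N=(3^n-1)/2$ hyperplanes $d^\perp$, $d\in D\setminus\{0\}$. The number $\xi$ is at most the number of orbits of cells under the $2^nn!$ signed permutations.

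By the usual deletion recursion, $N$ affine hyperplanes in dimension $e$ have at most $\sum_{j\le e}2^j\binom Nj$ faces. Put $F=3^{nr}/r!$. Taking two opposite affine slices shows that a linear subspace of codimension $j$ meets at most $4F(n/3^n)^j$ cells.

A cell fixed by a signed permutation meets its fixed space, by averaging. If that space has codimension $j$, the signed permutation is a product of $j$ of the $n^2$ reflections. Burnside's lemma therefore gives

$$\xi\le\frac{\#\text{cells}+O(Fn^33^{-n})}{2^nn!}. \tag{3}$$

Choose a linear form $\ell_0$ that vanishes on no ray of the arrangement. Only $O(Fn3^{-n})$ cells meet its kernel. The closure of any other cell meets one of the slices $\ell_0=\pm1$ in a polytope. On this polytope a generic $\ell$ has a unique minimizer $v$.

Let $\mathcal H_v$ consist of the coordinate hyperplanes through $v$ and the hyperplanes $d^\perp$ with $d$ decisive at $v$. For $w$ near $v$, all winners under $|w|$ are winners under $|v|$. On a closed orthant containing $v$, the tally difference of two such winners is $\langle w,d\rangle$ for some $d$ decisive at $v$. So near $v$ the cells are unions of faces of $\mathcal H_v$. Our cell is thus determined by $v$ and a rising face.

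Fix a basis for each intersection $Y$, and adjoin to it a basis of the contraction. This shows that there are at most $2^r$ times as many rising faces as bases of $\mathcal H_v$.

Each basis arises for at most two points $v$. In total, at most $2^{-r}F\Pr(\text{decisive})$ bases avoid the coordinate hyperplanes, and at most $n\binom N{r-1}$ contain one. Hence

$$\#\text{cells}\le2F\big(\Pr(\text{decisive})+O(n^23^{-n})\big),$$

and (3) gives the claim. ∎

**Proof of Proposition 2.** We first derive a flag bound of the kind used by Irmatov (2018). Order a loopless matroid at random. For an ordered basis $(e_1,\dots,e_t)$, let $q_i$ be the size of the closure of $\{e_1,\dots,e_i\}$. With probability $\prod_i q_i^{-1}$, each $e_i$ is the least element of this closure. The basis then contains no broken circuit, and $e_1>\dots>e_t$. So the absolute Möbius number is at least

$$\sum_{\text{ordered bases}}\ \prod_i q_i^{-1}. \tag{4}$$

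Work in the simplex $w\ge0$, $\sum_i w_i=1$, with one generic form $\ell$. For an interior point $v$, let $\mathcal H_v$ now consist of the hyperplanes $d^\perp\ni v$ with $\sigma X(v,d)>0$. Near $v$, the third alternative loses at the ballots $d$. Hence the type of $w$ determines the sign of $\langle w,d\rangle$.

For each rising face, pick a type that meets it arbitrarily close to $v$. Locally this type lies inside the face. By convexity, $v$ is the unique minimizer of $\ell$ on the closure of the type. Distinct pairs of a point and a rising face therefore give distinct types.

By symmetry under sign changes of coordinates, a fraction $2^{-r}$ of the regular tuples has a positive kernel vector. Ignoring the signs of the $d_j$ leaves $4^{-r}3^{nr}\Pr(\text{regular})$ ordered tuples of hyperplanes.

Put $k=r-K$. For such a tuple and $0\le j\le k$, let $Y$ be the intersection of its first $j$ hyperplanes. No other hyperplane contains $Y$. The remaining ones form an ordered basis of the contraction, which contributes at least $1/((k-j)!\,Q^K)$ to (4). At most $j!$ tuples yield the same $Y$ and the same ordered basis. Each tuple thus accounts for at least

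$$\sum_{j=0}^k\frac1{j!\,(k-j)!\,Q^K}\ge\frac{2^r}{r!\,(2Q)^K}$$

types. Summing over tuples and dividing by $n!$ proves the claim. ∎

### A.2 Random ternary matrices

From now on $n$ is large, $C$ and $c$ denote positive constants, and $\tilde O$ hides powers of $\log n$. Put

$$\varepsilon=\exp(-\log^{10}n),\qquad T=\exp(n^{0.1}),\qquad\alpha=n^{0.4}.$$

Unless stated otherwise, $d$ is uniform on $D$, and a *random matrix* has independent rows of this kind. Let $\mu$ be the uniform probability measure on the unit sphere.

We use the Berry–Esseen, Hoeffding, and Paley–Zygmund inequalities, and two further standard facts (Vershynin 2018):

- **(F1)** A matrix of size at most $n\times n$ with independent centered entries in $[-1,1]$ has norm at most $C_0\sqrt n$ with probability at least $1-100^{-n}$.
- **(F2)** A $\Lambda$-Lipschitz function $H$ on the sphere satisfies $\int e^{\pm(H-\operatorname{median}H)}d\mu\le Ce^{C\Lambda^2/n}$.

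Esseen's inequality states that $\sup_y\Pr(|Z-y|\le\eta)\le C\eta\int_0^{1/\eta}|\mathbb Ee^{2\pi itZ}|\,dt$. Since $|1+2\cos t|/3\le e^{-(1-\cos t)/2}$, it gives

$$\sup_y\Pr\big(|\langle x,d\rangle-y|\le\eta\big)\le C\eta\int_0^{1/\eta}e^{-c\operatorname{dist}(tx,\mathbb Z^n)^2}dt. \tag{5}$$

Let $\gamma\in(0,1)$ be the constant fixed in Lemma 1. A unit vector $w$ is *$R$-spread* if

$$\operatorname{dist}(tw,\mathbb Z^n)\ge\min(\gamma t,\alpha)\quad\text{for }0\le t\le R.$$

It is *spread* if it is $T$-spread. By (5), an $R$-spread vector with $R\le T$ satisfies

$$\Pr(|\langle w,d\rangle|\le\eta)\le C\eta\quad\text{for }\eta\ge1/R. \tag{6}$$

We split a unit vector as $w=u+b$, where $u$ keeps the $\lceil n^{0.6}\rceil$ coordinates of largest absolute value. Then

$$\|b\|_\infty\le n^{-0.3}\|u\|,\qquad\text{and}\qquad\|b\|\ge\gamma/2\ \text{ if $w$ is spread}. \tag{7}$$

The second bound follows by taking $t=\alpha/\gamma$, which gives $\alpha\le n^{0.3}+\alpha\|b\|/\gamma$.

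The first lemma adapts the least-common-denominator method of Rudelson and Vershynin (2008, 2009).

**Lemma 1.** *For a suitable $\gamma$, the following hold.*

*(a) Fix $K\ge0$. With probability at least $1-0.36^n$, a random $(r-K)\times n$ matrix $M$ has this property: for $R\in\{1/\varepsilon,T\}$, every unit $w$ with $\|Mw\|_\infty\le1/R$ is $R$-spread.*

*(b) The unit vectors with $\operatorname{dist}(tw,\mathbb Z^n)\le\alpha$ for some $t\in[n^{0.46},T]$ have $\mu$-measure at most $n^{-cn}$.*

*Proof.* A centered ball of radius $\varrho\ge n^{0.45}$ contains at most $(C\varrho n^{-0.45})^n$ integer points. Summing over dyadic shells gives

$$\sum_{p\in\mathbb Z^n,\ n^{0.45}\le\|p\|\le2T}\big(C\alpha/\|p\|\big)^{r-K}\le(C'n^{-0.05})^n\,T^{K+2}\le n^{-cn}. \tag{8}$$

A vector as in (b) lies within $2\alpha/\|p\|$ of $p/\|p\|$ for some such $p$. So (8) with $K=0$ proves (b).

For (a), assume $\|M\|\le C_0\sqrt n$, as (F1) allows. There is $\delta>0$ such that $\Pr(|\langle x,d\rangle|\le\delta)\le1/3$ for all unit $x$. If some $|x_i|>2\delta$, this follows by conditioning on the other coordinates. Otherwise it follows from Berry–Esseen.

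Suppose first that $w$ is within $\gamma$ of a vector with at most $\gamma n$ nonzero coordinates. Then it is within $3\gamma$ of a member $x$ of a fixed set of at most $\binom n{\lfloor\gamma n\rfloor}(3/\gamma)^{\gamma n}$ unit vectors. If $\|Mw\|_\infty\le\varepsilon$, then $\|Mx\|\le4\gamma C_0\sqrt n$. So all but $(4\gamma C_0/\delta)^2n$ rows satisfy $|\langle x,d\rangle|\le\delta$. For small $\gamma$, a union bound shows that this happens for some $x$ with probability at most $0.35^n$.

For any other $w$, the coordinates of size at most $(\gamma n)^{-1/2}$ have norm at least $\gamma$. Hence $\operatorname{dist}(tw,\mathbb Z^n)\ge\gamma t$ for $t\le t_0=\sqrt{\gamma n}/2$.

Suppose such a $w$ has $\|Mw\|_\infty\le1/R$ but is not $R$-spread. Take the least $t\in[t_0,R]$ with $\|tw-p\|\le\alpha$ for some $p\in\mathbb Z^n$. Then $t/2\le\|p\|\le2t$ and $\|Mp\|\le C\alpha\sqrt n$. By minimality of $t$,

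$$\operatorname{dist}(t'p,\mathbb Z^n)\ge\min(\gamma t't,\alpha)-1\quad\text{for }0\le t'\le1/\alpha.$$

By (5), $\langle p,d\rangle$ lies in any given interval of length $\alpha$ with probability at most $C\alpha/\|p\|$. Thus $\mathbb Ee^{-\langle p,d\rangle^2/\alpha^2}\le C\alpha/\|p\|$. For each fixed $p$ with this last property, Markov's inequality bounds the probability of $\|Mp\|\le C\alpha\sqrt n$ by $(C'\alpha/\|p\|)^{r-K}$. Now apply (8). ∎

The next lemma is a ternary version of an argument of Kahn et al. (1995). It uses Halász's (1977) method, and we follow the swapping formulation of Tao and Vu (2006).

**Lemma 2.** *There are constants $s,K\ge2$ such that, with probability at least $1-0.3^n$, a random $(r-K)\times n$ matrix has this property: for all $y,y'\in D$, every circuit among its rows and $y,y'$ has fewer than $s$ members.*

*Proof.* For $a\in\mathbb Z^j$ without zero entries, let $\rho(a)$ be the probability that a uniform vector in $\{-1,0,1\}^j$ is orthogonal to $a$. Define $\rho_\nu(a)$ likewise for a *lazy* vector, whose independent symmetric entries are nonzero with probability $\nu\le1/8$. We claim that for every $\beta\in(0,1/2)$ there are $\nu,s$ with

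$$\rho(a)\le\beta\rho_\nu(a)\quad\text{whenever }j\ge s. \tag{9}$$

Put $S(t)=\sum_i(1-\cos2\pi a_it)$ on $\mathbb R/\mathbb Z$. Fourier inversion gives $\rho\le\int e^{-S/2}$ and $\rho_\nu\ge\int e^{-2\nu S}$.

Since $\sqrt S$ is subadditive, the $q$-fold sumset of $\{S\le\lambda\}$ lies in $\{S\le q^2\lambda\}$. The latter set has measure less than one if $j>q^2\lambda$, because $S$ has mean $j$. Nonempty closed subsets of the circle satisfy $|E+E'|\ge\min(1,|E|+|E'|)$ (Raikov 1939). Therefore

$$q\,|\{S\le\lambda\}|\le|\{S\le q^2\lambda\}|\le e^{2\nu q^2\lambda}\rho_\nu.$$

It follows that $\rho\le(e^{2\nu q^2\lambda}/q+e^{-\lambda/4})\rho_\nu$. Choosing $\lambda$ and $q$ large, then $\nu$ small and $s>q^2\lambda$, proves (9).

There are $9^n$ pairs $y,y'$. So it suffices to show that $n-K+1$ random rows contain a circuit of size at least $s$ with probability at most $30^{-n}$. Fix $j\ge s$ rows. If they form a circuit, their $n$ columns span a hyperplane $a^\perp\subset\mathbb R^j$ with $a$ as above.

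Consider first the hyperplanes with $\rho(a)\le(1-\nu)^{n/2}$. Some $j-1$ columns span the hyperplane, and the other $n-j+1\ge K$ lie in it. These hyperplanes together contribute at most $2^n(1-\nu)^{Kn/2}$.

For any other hyperplane, draw $t=\max(0,\,j-1-\lceil n/2\rceil)$ independent lazy vectors. A subspace of codimension $e$ contains a lazy vector with probability at most $(1-\nu)^e$, since $e$ coordinates are determined by the rest (Odlyzko 1988). By (9), $(1-\nu)^{n/2}\le\rho_\nu/2$. So the lazy vectors are linearly independent and lie in $a^\perp$ with probability at least $(\rho_\nu/2)^t$.

If this happens and the columns span $a^\perp$, then some $j-1-t$ columns complete the lazy vectors to a basis of $a^\perp$. Let $\omega(a)$ be the probability that the lazy vectors and the first $j-1-t$ columns span $a^\perp$. We obtain

$$\Pr(\text{columns span }a^\perp)\,(\rho_\nu/2)^t\le2^n\,\omega(a)\,\rho^{\,n-j+1+t}.$$

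By (9), the probability on the left is at most $2^n\omega(a)(2\beta)^{\lfloor n/2\rfloor}$. The $\omega(a)$ sum to at most one over distinct hyperplanes.

Summing over sets of rows gives the bound $4^n\big((1-\nu)^{Kn/2}+(2\beta)^{\lfloor n/2\rfloor}\big)$. Choose $\beta$ small and then $K$ large. ∎

Fix these $s$ and $K$, and put $k=r-K$. Call a $k\times n$ matrix of rank $k$ *ordinary* if it has the properties in Lemmas 1(a) and 2. We handle the last $K$ rows by incidence geometry, in the manner of Beck (1983).

**Lemma 3.** *There is $Q=e^{\tilde O(1)}$ such that the following holds for every ordinary $M$. With probability $1-O(\varepsilon^{K+1})$, the rows of $M$ and $K$ further random rows span at most $Q$ elements of $D$.*

*Proof.* Put $\eta=\varepsilon^{K+1}$ and $H=3^n$. Let $U_j$ be the span of the rows of $M$ and the first $j$ new rows. Every proper subspace containing $U_0$ is orthogonal to a spread vector. By (6), it contains at most $CH/T$ elements of $D$.

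We show by induction that $\Pr(|U_j\cap D|>Q_j)=O(\eta)$ for some $Q_j=e^{\tilde O(1)}$. By the circuit property, each element of $U_1\cap D$ is spanned by fewer than $s$ of the $k+1$ generators. So $Q_1=(3n)^s$ works.

For the step from $j+1$ to $j+2\le K$, condition on $U_j$. The elements of $D\setminus U_j$ define at most $H$ points in the projective space of $\mathbb R^n/U_j$. The *mass* of a point is the number of elements that define it. Call a point *light* if its mass is at most $Q_{j+1}$. By induction and exchangeability, the next two rows define distinct light points and $|U_j\cap D|\le Q_{j+1}$, except with overall probability $O(\eta)$.

By Szemerédi and Trotter (1983), applied after a generic projection to the plane, $O(H^2/t^3+H/t)$ lines contain at least $t\ge2$ points. No line contains more than $CH/T$ points. Dyadic summation shows that $O(H^2/t+H^2/T)$ pairs lie on lines with at least $t$ points. For $t=Q_{j+1}^2/\eta$, the two rows define a light pair of this kind with probability $O(\eta)$.

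Call a point *heavy* if its mass exceeds $Q'=tQ_{j+1}/\eta$. At most $H/Q'$ lines join a given light point to a heavy point. Those with fewer than $t$ points carry light mass at most $tQ_{j+1}$ each. So the second row defines a light point on such a line with probability at most $\eta$.

In all remaining cases, $|U_{j+2}\cap D|\le Q_{j+1}+tQ'=:Q_{j+2}$. ∎

### A.3 Ballots that are nearly decisive

Fix $a\in\{-\varepsilon^{1/4},\varepsilon^{1/4}\}$. For a unit vector $w$, let

$$S_w=\{d\in D:\ |\langle w,d\rangle|\le\varepsilon,\ \ \sigma X(w,d)\ge a\}.$$

Write $\Pr_w$ and $\mathbb E_w$ for the uniform distribution on $S_w$. Put

$$f=\frac{\Pr(d\in S_w)}{2\varepsilon},\qquad\tau=\frac{\mathbb E_w\|d\|^2}n,\qquad\Psi(w)=f\sqrt{8\pi\tau},$$

with $\tau=0$ if $S_w$ is empty.

Call $w$ *typical* if it is spread, $n^{-2}\le|w_i|\le n^{-0.49}$ for all $i$, and $|h(w)-\sqrt{2n}/(6\pi)|\le n^{0.1}$, with $h$ as in (2). Typical vectors have $\mu$-measure $1-o(1)$. For the last two conditions, write $w$ as a normalized Gaussian vector and use the absolute moments $\sqrt{2/\pi}$ and $2\sqrt{2/\pi}$. The coordinate bound gives $\operatorname{dist}(tw,\mathbb Z^n)=t$ for $t\le n^{0.46}$, and Lemma 1(b) covers larger $t$.

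**Lemma 4.** *The following hold uniformly over spread vectors $w=u+b$.*

*(a) If $\|w\|_4^4\le2n^{-0.6}$, then $\log\Psi(w)=\sigma h(w)/n+\tilde O(n^{-0.6})$ and $c\le f\le C$.*

*(b) If $\|w\|_4^4>2n^{-0.6}$, then $\Psi(w)^2\le\|b\|^{-2}(1-cn^{-0.3})$.*

*(c) If $w$ is typical and $B$ is a symmetric matrix, then $\mathbb E_w(d^{\mathsf T}Bd-\frac23\operatorname{tr}B)^2\le C\|B\|_{\mathrm{HS}}^2\log^8n$.*

*(d) If $w$ is typical and $x\perp w$ is a unit vector, then $\mathbb E_w\langle x,d\rangle^2\ge c$. If $x$ is also spread, then $\Pr_w(|\langle x,d\rangle|\le1/n)=o(1)$, uniformly in $x$.*

*Proof. An inversion formula.* Let $z=(X(w,d),\frac{\sqrt3}2\langle w,d\rangle)$. Then $z=\sum_i|w_i|\zeta_i$, where the $\zeta_i$ are independent and uniform on the cube roots of unity in $\mathbb R^2$. Their characteristic function $\chi$ satisfies

$$\log\chi(\theta)=-\tfrac14\|\theta\|^2-\tfrac i{24}(\theta_1^3-3\theta_1\theta_2^2)+O(\|\theta\|^4)\quad\text{near }0. \tag{10}$$

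Let $g(d)$ be either a polynomial of degree at most four with coefficients $n^{O(1)}$, or $e^{it\langle x,d\rangle}$ with $\|x\|=1$ and $t$ bounded. Put $L=\log^6n$ and

$$\hat g(\theta)=\mathbb E\big[g(d)e^{i\langle\theta,z\rangle}\big],\qquad\varphi_g(y)=\frac1{4\pi^2}\int_{\|\theta\|\le\log n}e^{-i\langle\theta,y\rangle}\hat g(\theta)\,d\theta.$$

We claim that

$$\frac{\mathbb E[g\,1_{S_w}]}{2\varepsilon}=\frac{\sqrt3}2\int_0^L\varphi_g(\sigma y,0)\,dy+O(1/n). \tag{11}$$

We have $|\chi(\theta)|^2=1-\frac29\sum(1-\cos\langle\theta,\zeta-\zeta'\rangle)$, summed over the three pairs of roots. For one of the pairs, $|\langle\theta,\zeta-\zeta'\rangle|$ lies between $\|\theta\|$ and $2\|\theta\|$. As $w$ is spread,

$$|\hat g(\theta)|\le n^{O(1)}e^{-c\min(\|\theta\|^2,\alpha^2)}\quad\text{for }\|\theta\|\le T.$$

Here a monomial alters at most four factors of the product, and the exponential $g$ changes the relevant distance to $\mathbb Z^n$ by $O(1)$.

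Let $Y$ be an independent random vector with finite mean whose characteristic function is supported in the unit disc. By Fourier inversion, the measure $\mathbb E[g\,1\{z+Y/T\in\cdot\,\}]$ has a density that differs from $\varphi_g$ by less than any fixed negative power of $n$.

Consider the rectangle $a\le\sigma y_1\le L$, $|y_2|\le\sqrt3\varepsilon/2$. The case $g=1$ shows that $z+Y/T$ has density $n^{O(1)}$, and $\Pr(\|Y\|>\sqrt T)=O(T^{-1/2})$. So adding $Y/T$ changes membership in the rectangle with probability at most $n^{O(1)}T^{-1/2}$. Also $\Pr(|X|>L)\le2e^{-L^2/2}$. Both errors are negligible even after multiplication by $n^{O(1)}/\varepsilon$. Finally, $\varphi_g$ and its gradient are $n^{O(1)}$. Integrating over the rectangle proves (11).

In particular,

$$\big|\mathbb E[g\,1_{S_w}]\big|/(2\varepsilon)\le C\log^8n\cdot\mathbb E|g|+O(1/n). \tag{12}$$

*(a)* Let $\kappa=\|w\|_3^3$, so $\kappa^2\le\|w\|_4^4\le2n^{-0.6}$. By (10),

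$$\varphi_1(y,0)=\pi^{-1}e^{-y^2}\big(1+\kappa y^3/3\big)+\tilde O(n^{-0.6}).$$

Hence

$$f=\frac{\sqrt3}{4\sqrt\pi}\Big(1+\frac{\sigma\kappa}{3\sqrt\pi}+\tilde O(n^{-0.6})\Big).$$

Next take $g_0=n^{-1}\sum_i(1-\frac32d_i^2)$, so that $\tau=\frac23(1-\mathbb E_wg_0)$. Expanding the factor containing $d_i$ to first order in the $i$th summand gives

$$\hat g_0(\theta)=\frac{i\theta_1\|w\|_1}{2n}e^{-\|\theta\|^2/4}+\tilde O(n^{-0.8})\quad\text{for }\|\theta\|\le\log n.$$

Thus $\varphi_{g_0}(y,0)=\|w\|_1\,ye^{-y^2}/(\pi n)+\tilde O(n^{-0.8})$, and

$$\tau=\frac23\Big(1-\frac{\sigma\|w\|_1}{n\sqrt\pi}+\tilde O(n^{-0.6})\Big).$$

Substituting into $\Psi$ proves (a).

*(b)* By (7), $\|w\|_4^4\le\|u\|^4+n^{-0.6}$, so $\|u\|^2\ge n^{-0.3}$. Let $z_u=\sum_i|u_i|\zeta_i$. For a point $y$ of the plane, let $(p_j,q_j)$, $j=0,1,2$, be its rotations through multiples of $120^\circ$, and define

$$G(y)=\frac2{3\sqrt\pi}\sum_{j}e^{-q_j^2}\int_{-\infty}^{p_j}e^{-t^2}dt.$$

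For $\|\theta\|\le\log n$, the characteristic function of $z-z_u$ is $e^{-\|b\|^2\|\theta\|^2/4}+\tilde O(\|b\|_\infty)$. The law of $z_u$ is invariant under the three rotations. So (11) and (7) give

$$f\le\frac{\sqrt3}{4\sqrt\pi\,\|b\|}\,\mathbb E\,G\big(\sigma z_u/\|b\|\big)+\tilde O(n^{-0.3}\|u\|).$$

We have $G(0)=1$. Since $\sum_jp_j=0$ and $p_j^2+q_j^2=\|y\|^2$,

$$\langle y,\nabla G(y)\rangle=-\frac4{3\sqrt\pi}\sum_jq_j^2e^{-q_j^2}\int_{-\infty}^{p_j}e^{-t^2}dt.$$

(This is the Gaussian monotonicity of Huisken (1990), for three rays.) As $\sum_jq_j^2=\frac32\|y\|^2$, it follows that $G(y)\le1-c\min(\|y\|^2,1)$.

By Paley–Zygmund, $\|z_u\|\ge\|u\|/2$ with probability at least $c$. Hence $\mathbb EG\le1-c\|u\|^2$. Also, (12) applied to $g_0$ gives $f\tau=\frac23f+\tilde O(n^{-1/2})$. Both error terms are $o(\|u\|^2)$, which proves (b).

*(c)* Normalize $\|B\|_{\mathrm{HS}}=1$. The polynomial $g=(d^{\mathsf T}Bd-\frac23\operatorname{tr}B)^2$ has $\mathbb Eg\le C$. Apply (12) and use $f\ge c$ from (a).

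*(d)* Take $g=e^{it\langle x,d\rangle}$ and $\|\theta\|\le\log n$. Let $I=\{i:|x_i|>n^{-0.1}\}$, so $|I|\le n^{0.2}$. Deleting the terms $i\in I$ from $z$ changes $\hat g(\theta)$ by $\tilde O(n^{-0.2})$. Expand the logarithms of the other factors to second order, with total error $\tilde O(n^{-0.1})$.

The term in $t\theta_1$ vanishes by symmetry. The term in $t\theta_2$ is proportional to $\sum_{i\notin I}w_ix_i=-\sum_{i\in I}w_ix_i=O(n^{-0.2})$. Hence $\hat g(\theta)=e^{-\|\theta\|^2/4}\,\mathbb Eg+\tilde O(n^{-0.1})$, and (11) yields

$$\mathbb E_we^{it\langle x,d\rangle}=\mathbb Ee^{it\langle x,d\rangle}+o(1)$$

uniformly for bounded $t$.

For $t=1$ the right side is at most $1-c$ in modulus, which implies the variance bound. If $x$ is spread, Esseen's inequality gives $\Pr_w(|\langle x,d\rangle|\le\eta)\le C\eta+o(1)$ for every fixed $\eta>0$. This proves the second assertion. ∎

Below, $dw$ denotes surface measure. By Stirling's formula,

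$$\sqrt{r!}\,(8\pi)^{-r/2}\operatorname{area}(\mathbb S^{n-1})=\Theta(n^{1/4}2^{-n}). \tag{13}$$

### A.4 Proof of Proposition 3

Since $\Phi_n=2n\cdot3^{nr}/(2^n(n!)^2)$, we must show that

$$\xi(n,3)=\Phi_n\,2^{-n}\exp\Big(\sigma\frac{\sqrt{2n}}{6\pi}+\tilde O(n^{0.4})\Big).$$

**Upper bound.** Take $a=-\varepsilon^{1/4}$. Let the rows of $M$ form a decisive tuple with kernel vector $v$.

Vaaler (1979) proved that every linear subspace meets the centered unit cube in a set of volume at least one. Apply this to the image of $v^\perp$ under $x\mapsto(Mx,\,x/n)/(2\varepsilon)$. It follows that

$$\operatorname{vol}\{x\in v^\perp:\|Mx\|_\infty\le\varepsilon,\ \|x\|_\infty\le n\varepsilon\}\ge(2\varepsilon)^r\det(MM^{\mathsf T}+n^{-2}I)^{-1/2}.$$

On this set, the map $x\mapsto w=(v+x)/\|v+x\|$ has Jacobian at least $1/2$, and every row of $M$ lies in $S_w$.

Let $W$ be the set of $(1/\varepsilon)$-spread vectors. If $M$ has the property in Lemma 1(a), used here for $r$ rows, then all these $w$ lie in $W$. In that case

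$$1\le2(2\varepsilon)^{-r}\det(MM^{\mathsf T}+n^{-2}I)^{1/2}\int_W1\{\text{all rows lie in }S_w\}\,dw. \tag{14}$$

Now let the rows be independent and uniform on $S_w$. By Cauchy–Binet, the Gram determinant of $j$ rows has mean $j!$ times the $j$th elementary symmetric function of the eigenvalues of $\mathbb E_wdd^{\mathsf T}$. By Maclaurin's inequality this mean is at most $j!\binom nj\tau^j$. Expanding in principal minors gives

$$\mathbb E_w\det(MM^{\mathsf T}+n^{-2}I)\le r!\sum_{j=0}^r\frac{n^{-2j}}{j!}\binom n{j+1}\tau^{r-j}\le n\,r!\,(\tau+1/n)^r.$$

By (6), $f\le C$ on $W$. Take expectations in (14), and use Jensen's inequality and (13):

$$\Pr(\text{decisive})\le0.36^n+n^{O(1)}2^{-n}\int_W\big(\Psi(w)^2+C/n\big)^{r/2}d\mu. \tag{15}$$

We split $W$ into three parts.

*Vectors that are not spread.* They have measure at most $n^{-cn}$ by Lemma 1(b), and the integrand is at most $C^n$. They contribute at most $n^{-c'n}$.

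*Spread vectors with $\|w\|_4^4>2n^{-0.6}$.* By Lemma 4(b) and (7), they contribute at most

$$e^{-cn^{0.7}}\int\|b\|^{-r}\,1\{\|b\|\ge\gamma/2\}\,d\mu.$$

Put $j=\lceil n^{0.6}\rceil$. The squared norm of $n-j$ specified coordinates has a beta density, which is at most $n^jt^{(n-j)/2-1}$ at $t\in(0,1)$. So the last integral is at most $\binom njn^j(2/\gamma)^{j+1}=e^{\tilde O(n^{0.6})}$. This part contributes at most $e^{-c'n^{0.7}}$.

*Spread vectors with $\|w\|_4^4\le2n^{-0.6}$.* By Lemma 4(a), the integrand is $\exp(\sigma h(w)+\tilde O(n^{0.4}))$. On the convex set $\|w\|_4^4\le2n^{-0.6}$, the function $h$ is $O(n^{0.7})$-Lipschitz. Extend it from there to $\mathbb R^n$ with the same Lipschitz constant. The extension agrees with $h$ on typical vectors, so its median on the sphere is $\sqrt{2n}/(6\pi)+O(n^{0.1})$. By (F2), this part contributes at most $\exp(\sigma\sqrt{2n}/(6\pi)+\tilde O(n^{0.4}))$.

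Inserting these estimates in (15) and applying Proposition 1 proves the upper bound.

**Lower bound.** Take $a=\varepsilon^{1/4}$. We construct many regular tuples in three steps.

*Step 1: the first $k$ rows.* For typical $w$, say that a $k\times n$ matrix $M$ is *anchored at $w$* if:

- (i) its rows lie in $S_w$;
- (ii) $\det(MM^{\mathsf T})\ge\varepsilon\,r!\,\tau^r$;
- (iii) its least singular value is at least $\varepsilon^{1/4}$;
- (iv) any $s$ of its rows display all $3^s$ possible columns.

We show that independent uniform rows from $S_w$ form an anchored matrix with probability at least $\varepsilon$.

Let $\Sigma$ be the second-moment operator on $w^\perp$ of the projection of a row to $w^\perp$. By Lemma 4(c) and duality, $\|\Sigma-\frac23I\|_{\mathrm{HS}}^2\le C\log^8n$. By Lemma 4(d), the eigenvalues of $\Sigma$ lie in $[c,n]$. Also $\operatorname{tr}\Sigma\ge n\tau-\varepsilon^2\ge r\tau$. Expanding the logarithm at $2/3$ gives

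$$\log\det\Sigma\ge r\log\tfrac23+\tfrac32r(\tau-\tfrac23)-C\log^8n\ge r\log\tau-C\log^8n. \tag{16}$$

Apply $\Sigma^{-1/2}$ to the projected rows, and let $\Delta_j$ be the Gram determinant of the first $j$ resulting vectors. Condition on the first $j-1$ rows and suppose $\Delta_{j-1}>0$. Then $\Delta_j/\Delta_{j-1}$ is the squared length of a projection of rank $t=r-j+1$ of the $j$th vector. It has mean $t$ and, by Lemma 4(c), variance at most $Ct\log^8n$. Hence

$$\mathbb E_w\Delta_k=\frac{r!}{K!},\qquad\frac{\mathbb E_w\Delta_k^2}{(\mathbb E_w\Delta_k)^2}\le\prod_{t=1}^r\Big(1+\frac{C\log^8n}t\Big)\le e^{C'\log^9n}.$$

By Paley–Zygmund, $\Delta_k\ge r!/(2K!)$ with probability at least $\eta=e^{-C\log^9n}$.

The $k$ Gram determinants that omit one vector have total mean at most $n\,r!/K!$. Except with probability $\eta/4$, their sum is at most $4n\,r!/(\eta K!)$. When both events occur, the inverse Gram matrix has trace at most $8n/\eta$.

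Now $MM^{\mathsf T}$ dominates the Gram matrix of the projected rows. So its least eigenvalue is at least $c\eta/n$, and its determinant is at least $\Delta_k\,n^{-K}\det\Sigma$. Together with (16), this gives (ii) and (iii).

Finally, $\Pr(d\in S_w)\ge c\varepsilon$. So (iv) fails with probability at most $(Cn/\varepsilon)^s(1-3^{-s})^n\le\eta/4$. The matrix is therefore anchored with probability at least $\eta/2\ge\varepsilon$.

*Step 2: counting anchored matrices.* Let $\mathcal M$ be the set of matrices anchored at some typical vector. Fix $M\in\mathcal M$, and consider the segments from $0$ to the unit vectors with $\|Mw\|_\infty\le\varepsilon$. Their points satisfy $\|Mx\|_\infty\le\varepsilon$ and project into the unit ball of $\ker M$. Comparing volumes gives

$$\det(MM^{\mathsf T})^{1/2}\operatorname{area}\{w:M\text{ is anchored at }w\}\le n\,2^{K+1}(2\varepsilon)^k.$$

Sum this over $M$, and use Step 1 and $|S_w|=2\varepsilon f3^n$:

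$$|\mathcal M|\,n\,2^{K+1}(2\varepsilon)^k\ge\int_{\text{typical}}\varepsilon\,(2\varepsilon f3^n)^k\,(\varepsilon\,r!\,\tau^r)^{1/2}\,dw.$$

By (13) and Lemma 4(a),

$$\frac{|\mathcal M|}{3^{nk}}\ge e^{-\tilde O(1)}2^{-n}\int_{\text{typical}}\Psi^r\,d\mu\ge2^{-n}\exp\Big(\sigma\frac{\sqrt{2n}}{6\pi}-\tilde O(n^{0.4})\Big). \tag{17}$$

Lemmas 1(a) and 2 exclude a fraction at most $0.36^n+0.3^n$ of all $k\times n$ matrices. So at least half of the matrices in $\mathcal M$ are ordinary.

*Step 3: the last $K$ rows.* Fix an ordinary $M$ anchored at $w$. By the circuit property, any $y\in D$ in its row space is a combination of fewer than $s$ rows. By (iv), each coefficient lies in $\{-1,0,1\}$. At most one coefficient is nonzero, because otherwise $y$ would have an entry $2$. This is condition 2 of regularity.

Let $V=\ker M\cap w^\perp$. By (iii), the projection $w_0$ of $w$ to $\ker M$ satisfies $\|w-w_0\|\le\sqrt n\,\varepsilon^{3/4}$. In particular $\dim V=K$.

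Draw $K$ further rows independently from $S_w$. Before each draw, choose a unit $x\in V$ orthogonal to the earlier new rows. It is spread, since $M$ is ordinary. By Lemma 4(d), with probability $1-o(1)$ each new row satisfies $|\langle x,d\rangle|>1/n$ for its vector $x$.

In that case the new rows define a map $V\to\mathbb R^K$ whose determinant has absolute value at least $n^{-K}$. Its inverse thus has norm $n^{O(1)}$. So all $r$ rows are independent, and their kernel contains a vector $v\in w_0+V$ with $\|v-w\|\le\varepsilon^{1/2}$. This $v$ has no zero coordinate, and every row satisfies

$$\sigma X(v,d)\ge\varepsilon^{1/4}-\sqrt n\,\varepsilon^{1/2}>0.$$

This is condition 1 of regularity.

These completions form a fraction at least $(c\varepsilon)^K$ of $D^K$. By Lemma 3, only a fraction $O(\varepsilon^{K+1})$ violates condition 3, with $Q=e^{\tilde O(1)}$. Therefore

$$\Pr\big((K,Q)\text{-regular}\big)\ge e^{-\tilde O(1)}\,|\mathcal M|/3^{nk}.$$

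Now (17) and Proposition 2 give the lower bound. ∎

### A.5 Proof of Proposition 4

Consider antiplurality with $m\ge4$, and let $M$ be a random $r\times n$ matrix. Let $M'$ have entries $1-\frac32M_{ji}^2$, which are independent and centered. By Lemma 1(a) and (F1), except with probability $0.37^n$, all unit vectors in $\ker M$ are spread and $\|M'\|\le C_0\sqrt n$.

By (7), a spread vector $v=u+b$ has $\|v\|_1\ge\|b\|^2/\|b\|_\infty\ge cn^{0.3}$. If all rows were decisive at such a $v$, we would have

$$C_0\sqrt n\ge\big\|M'|v|\big\|\ge\sqrt r\,\|v\|_1/4.$$

This is impossible for large $n$. Proposition 1 now gives $\xi^A(n,m)\le0.4^n\Phi_n$, uniformly in $m\ge4$.

Plurality types for $m$ alternatives refine those for three, as one sees by letting the players name only three of the alternatives. By Proposition 3,

$$\xi^P(n,m)\ge\xi^P(n,3)\ge2^{-n}e^{-O(\sqrt n)}\,\Phi_n.$$

This proves the first assertion. The second follows from the first, Proposition 3, and the equality of the two rules for $m=2$. ∎
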